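\documentclass[10pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[authoryear]{natbib}
\usepackage{fullpage}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\tX}{\widetilde{\boldsymbol{X}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}

\title{Identifiability of Heavy Tailed Homogeneous\\ Structural Causal Models with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study homogeneous structural causal models on graphs that may contain directed cycles. The structural functions are unknown, continuous and monotone, and satisfy a stability condition and an injectivity condition in the noise. The noise variables are independent, with continuous positive densities near infinity. We characterize the i.i.d.\ noise laws for which the joint upper tail of every such model identifies its active edges and its structural functions, the latter on the range that the system visits and up to the scale of the noise. They are the laws whose log-density, as a function of $\log x$, is not eventually an exponential polynomial. Absolute Student, Burr and Lomax noise qualify. Pareto and Fr\'echet noise do not, even when the whole distribution is known. If the log-density has an expansion in negative powers, then $d+2$ correction terms suffice for all models on $d$ nodes, and $d-5$ do not. We also prove a Darmois--Skitovich theorem for homogeneous homeomorphisms. It identifies uniquely solvable two-sided models that are strictly increasing in the noise and have loop gains below one, whenever the noise has regularly varying tails and continuous positive densities on the real line.
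\end{abstract}

\section{Introduction}

Causal discovery from extremes rests on an asymmetry: a large value of a cause forces a large value of its effect, while the effect can be large on its own. Feedback removes this asymmetry. When two institutions are exposed to each other, a large loss at either one produces a large loss at both. It is then unclear whether extremes reveal which variables act directly on which, or how they do so.

Much is known for acyclic structural causal models (SCMs). \cite{gnecco2021} introduced the causal tail coefficient for linear models, and \cite{gissibl2018} studied max-linear models; see \cite{bucher2026} for recent inference results. \cite{routhbai2026} placed both in the class of Heavy-Tailed Homogeneous Structural Causal Models (HT-HSCMs). They showed that causal tail coefficients determine the ancestral relations and the standardized responses to single shocks, and \cite{routh2026} developed estimators in this class. For graphs with cycles, linear non-Gaussian models are identified up to a reassignment of equations to variables (\cite{lacerda2008}; see \cite{dai2026} for latent variables). \cite{mooij2011} treat bivariate additive noise models, and \cite{matzkin2008} identifies nonadditive simultaneous equations with the help of observed exogenous variables. Without such variables, recovering a nonadditive cyclic model is a problem of nonlinear independent component analysis, which in general has many solutions \citep{hyvarinen1999}. Uniqueness is known, under conditions on the sources, for conformal maps \citep{buchholz2022}, piecewise affine maps \citep{kivva2022} and analytic maps \citep{manring2026}.

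In this paper, we allow an HT-HSCM to have any directed graph without self-loops, including the complete one. We take the structural functions to be monotone, stable, and injective in the noise once the noise has an effect. The noise variables are independent, with continuous positive densities near infinity. No differentiability, sparsity or genericity is assumed. We show that the joint upper tail identifies the equation of a node, on the range that the system visits and up to the scale of its noise, unless the log-density of that noise is eventually an exponential polynomial in $\log x$ (Theorem~\ref{Thm:main}). Every law in this exceptional class does fail: it admits two models with different active edges and the same joint tail (Theorem~\ref{Thm:converse}). The class thus plays the part that the Gaussian law plays for linear models, and it contains the Pareto and Fr\'echet laws.

We then ask how precisely the tail must be known. For i.i.d.\ noise whose log-density has an expansion in negative powers, the number of correction terms needed for $d$ nodes lies between $d-4$ and $d+2$ (Theorem~\ref{Thm:order}). Finally, we prove a version of the Darmois--Skitovich theorem, in the form given by \cite{comon1994}, with homogeneous homeomorphisms in place of invertible matrices (Theorem~\ref{Thm:DS}). Under solvability, invertibility and loop gain conditions, it identifies two-sided heavy-tailed models with continuous positive noise densities (Corollary~\ref{Cor:two}). Two-sided models were proposed as a direction by \cite{routhbai2026}.

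The proofs start from the fact that rescaling the data rescales the noise and leaves the equations unchanged. The scale therefore acts like the auxiliary variable of \cite{hyvarinen2019}, whose use of mixed derivatives we adapt in Theorem~\ref{Thm:order}. The resulting identity is an Abelian functional equation. \cite{gyotoku2026} relates such equations to planar analytic maps that preserve independence, and exponential polynomials arise for planar webs with a symmetry in \cite{marin2006}. Our Lemma~\ref{Lem:translates} works in every dimension and needs only continuity. The counterexamples use divergence-free flows, as in \cite{buchholz2022}.

\section{Preliminaries}

This section fixes notation for graphs and introduces the classes of noise laws that appear in the results.

\subsection{Graph notions}

Let $\mathcal D=(V,E)$ be a directed graph on $V=\{1,\dots,d\}$ without self-loops. Directed cycles, including those of length two, are allowed. We write $j\to i$ if $(j,i)\in E$, and $pa(i)=\{j: j\to i\}$. Put $\R_+=[0,\infty)$. The vector $x_{-i}$ is $x$ without its $i$th coordinate, $\be_i$ is the $i$th basis vector, and $\one=\sum_i\be_i$. Inequalities, minima, logarithms and exponentials of vectors are taken coordinatewise. A map $f$ is \emph{homogeneous} if $f(cx)=cf(x)$ for all $c>0$.

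\subsection{Regularly varying and exceptional noise}

A random variable $\eps$ has a \emph{regularly varying} upper tail with index $\alpha>0$ if $\PP(\eps>cx)/\PP(\eps>x)\to c^{-\alpha}$ as $x\to\infty$, for every $c>0$. Suppose that its law has a continuous positive density $p$ on $(a,\infty)$, where $a\ge0$. We call
\[
H(u)=u+\log p(e^u),\qquad u>\log a,
\]
the \emph{profile} of $\eps$. It is the log-density of $\log\eps$. An \emph{exponential polynomial} is a real function that is a finite linear combination of functions $u^ke^{\lambda u}$, with integers $k\ge0$ and $\lambda\in\mathbb C$. Equivalently, it solves $q(D)h=0$ for a nonzero polynomial $q$, where $D=d/du$. Solutions in the sense of distributions are of the same form.

\begin{definition}\label{Def:exc}
A law is \emph{exceptional on $(a,\infty)$} if it has a continuous positive density there and its profile is an exponential polynomial on $(\log a,\infty)$. It is \emph{tail-exceptional} if this holds for some $a$.
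\end{definition}

The Pareto law, with $H(u)=\log\alpha-\alpha u$, is exceptional on $(1,\infty)$. The Fr\'echet law, with $H(u)=\log\alpha-\alpha u-e^{-\alpha u}$, is exceptional on $(0,\infty)$, as are the inverse gamma laws. In contrast, the absolute Student, Burr and Lomax laws have profiles
\begin{equation}\label{eq:burr}
H(u)=c+\beta u-\gamma\log(1+c'e^{\rho u}),\qquad \gamma,c',\rho>0.
\end{equation}
These do not extend to entire functions, so the laws are not tail-exceptional.

We say that a law has an \emph{expansion with $m$ terms}, $m\ge1$, if
\begin{equation}\label{eq:expansion}
H(u)=a_0-\alpha u+\sum_{k=1}^m a_ke^{-\rho_ku}+o(e^{-\rho_mu}),\qquad u\to\infty,
\end{equation}
where $\alpha>0$, $0<\rho_1<\dots<\rho_m$ and $a_1,\dots,a_m\ne0$. This is a higher-order regular variation condition on the density. The laws in \eqref{eq:burr} satisfy it for every $m$, with $\rho_k=k\rho$.

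\section{Homogeneous Structural Causal Models with Feedback}

\subsection{Definitions}

For $x\in\R_+^d$, we abbreviate $f_i(x_{pa(i)},z)$ to $f_i(x,z)$ or $f_i(x_{-i},z)$.

\begin{definition}\label{Def:model}
A \emph{homogeneous structural causal model (HSCM) with feedback} on $\mathcal D$ is a system
\begin{equation}\label{eq:model}
X_i=f_i(\bX_{pa(i)},\eps_i),\qquad i=1,\dots,d,
\end{equation}
where:
\begin{itemize}
\item The variables $\eps_1,\dots,\eps_d$ are independent and nonnegative, and each has a continuous positive density on some half-line $(a,\infty)$.
\item The functions $f_i:\R_+^{|pa(i)|+1}\to\R_+$ satisfy:
\begin{enumerate}
\item \textbf{Monotone homogeneity:} $f_i$ is continuous, homogeneous and nondecreasing in each argument, and $f_i(0,1)=1$.
\item \textbf{Injectivity in the noise:} $z\mapsto f_i(x,z)$ is strictly increasing on $\{z:f_i(x,z)>f_i(x,0)\}$.
\item \textbf{Stability:} the cone $K=\{x\in\R_+^d: x_i>f_i(x,0)\text{ for all }i\}$ is nonempty.
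\end{enumerate}
\item $\bX$ is the largest solution of \eqref{eq:model}, which exists by Lemma~\ref{Lem:geometry} below.
\end{itemize}
\end{definition}

Property 1 is taken from the version of the HT-HSCM in \cite{routh2026}. We do not require $f_i$ to vanish only at the origin. Stability is automatic on an acyclic graph. Regularly varying noise is the case of interest, but we assume it only where stated.

Since $f_i(x,z)\ge z$, for every $x\in K$ there is a unique $g_i(x)\in(0,x_i]$ with
\[
f_i(x,g_i(x))=x_i .
\]
We call $g=(g_1,\dots,g_d)$ the \emph{residual map}. The function $g_i$ is strictly increasing in $x_i$ and nonincreasing in the other coordinates. Put
\[
K^+=\{x\in\R^d_+:x_i\ge f_i(x,0)\text{ for all }i\},\qquad
\Omega_i=\{(x_{-i},z):x\in K,\ 0\le z\le g_i(x)\}.
\]

\begin{lemma}\label{Lem:geometry}
Under Properties 1--3, the following hold.
\begin{enumerate}
\item[(a)] The system \eqref{eq:model} has a largest solution $\bX$, which is a measurable function of $\beps$. It satisfies $\bX\in K^+$ and $(\bX_{-i},\eps_i)\in\overline{\Omega_i}$.
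\item[(b)] The cone $K$ is open and connected, and it is the interior of $K^+$ in $\R^d$.
\item[(c)] The map $g$ is a homogeneous homeomorphism of $K$ onto an open cone, and $\{\bX\in B\}=\{\beps\in g(B)\}$ for $B\subset K$.
\item[(d)] For $(x_{-i},z)\in\Omega_i$, we have $f_i(x_{-i},z)=\inf\{y_i: y\in K,\ y_{-i}=x_{-i},\ g_i(y)\ge z\}$.
\end{enumerate}
\end{lemma}
The proof is in the \textit{Supplementary Material}. By (a), the system never evaluates $f_i$ outside $\overline{\Omega_i}$. This leads to the following target of identification. Throughout, a tilde marks the objects of a second model on the same nodes, with its own graph and its own noise laws.

\begin{definition}\label{Def:agree}
An edge $j\to i$ is \emph{active} if $f_i$ takes different values at two points of $\Omega_i$ that differ only in $x_j$. Two models \emph{agree at node $i$} if $K=\widetilde K$ and $\tilde g_i=c_ig_i$ for a constant $c_i>0$.
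\end{definition}

By Lemma~\ref{Lem:geometry}(d) and continuity, models that agree at node $i$ satisfy
\[
\tilde f_i(x_{-i},c_iz)=f_i(x_{-i},z),\qquad (x_{-i},z)\in\overline{\Omega_i},
\]
and have the same active edges into $i$.

\begin{definition}\label{Def:tail}
Two models have \emph{the same joint tail} if the laws of $\bX$ and $\tX$ coincide on $(R,\infty)^d$ for some $R$. Their joint tails \emph{match to order $\rho>0$} if there is $\eta(R)=o(R^{-\rho})$ such that, for all large $R$ and all Borel sets $B\subset(R,\infty)^d$,
\[
|\PP(\tX\in B)-\PP(\bX\in B)|\le\eta(R)\,\PP(\bX\in B).
\]
\end{definition}

\subsection{Examples}

In the first two examples, $c_{ji}>0$ if $j\to i$ and $c_{ji}=0$ otherwise.
\begin{enumerate}
\item \textbf{Linear and $\ell_p$ models.} Let $f_i(x,z)=(z^p+\sum_jc_{ji}^px_j^p)^{1/p}$ with $0<p<\infty$. The model is stable exactly when the matrix $(c_{ji}^p)$ has spectral radius below one. Here $g_i(x)^p=x_i^p-\sum_jc_{ji}^px_j^p$, and all edges are active.
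\item \textbf{Max-linear model.} Let $f_i(x,z)=z\vee\bigvee_jc_{ji}x_j$. The model is stable exactly when the product of the weights around each directed cycle is below one. Here $g(x)=x$ on $K$, and the law of $\bX$ may charge the boundary of $K$.
\item \textbf{Interactions.} Functions such as $z+c(x_j\wedge x_k)$ and $z+c\sqrt{zx_j}$ satisfy Properties 1 and 2, and give stable models for small $c>0$. In the second, the edge $j\to i$ is active although it has no effect when $z=0$.
\end{enumerate}

If $f_i(\be_j,0)>0$ for every edge $j\to i$, as in the first two examples, then any two variables on a common cycle have a ratio bounded above and away from zero. Their causal tail coefficients equal one in both directions. On a strongly connected graph, these coefficients therefore do not distinguish between edge sets.

\section{Identifiability from the joint tail}

Given two models, write $s=\log g$ and $\tau=\log\tilde g$. Let $H_i$ and $\widetilde H_i$ be the noise profiles, and put
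\[
S(u,x)=\sum_{i=1}^dH_i(u+s_i(x)),\qquad \widetilde S(u,x)=\sum_{i=1}^d\widetilde H_i(u+\tau_i(x)).
\]
The first lemma says that the law of $\bX$ determines $S(\cdot,x)$ up to an additive constant. No Jacobian is involved.

\begin{lemma}\label{Lem:radial}
If the joint tails of two HSCMs with feedback match to order $\rho$, then $K=\widetilde K$, and for each $x\in K$ there is a number $r(x)$ with
\begin{equation}\label{eq:radial}
\widetilde S(u,x)-S(u,x)=r(x)+o(e^{-\rho u}),\qquad u\to\infty.
\end{equation}
If the joint tails are the same, each point of $K$ has a neighborhood on which the remainder vanishes for all $u$ above a common bound $b$. If the laws coincide and all noise densities are continuous and positive on $(0,\infty)$, one can take $b=-\infty$.
\end{lemma}

The second lemma is the source of rigidity. A function that is not an exponential polynomial can be cancelled by small translates of finitely many given functions only if one of them is translated by exactly the same amount.

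\begin{lemma}\label{Lem:translates}
Let $-\infty\le b<\infty$, and let $h_1,\dots,h_N$ be continuous real functions on $(b-1,\infty)$. If $b=-\infty$, assume that $h_1$ is not an exponential polynomial. If $b$ is finite, assume that it is not one on any half-line $(c,\infty)$. Then there is $\delta_0\in(0,1)$ with the following property. Whenever $|\delta_1|,\dots,|\delta_N|<\delta_0$ and
\[
u\mapsto\sum_{k=1}^Nh_k(u+\delta_k)\quad\text{is constant on }(b,\infty),
\]
we have $\delta_1=\delta_l$ for some $l\neq1$.
\end{lemma}
Both lemmas are proved in the \textit{Supplementary Material}. They give identifiability one node at a time, even if all the other noise variables are exceptional.

\begin{theorem}\label{Thm:main}
Two HSCMs with feedback, on arbitrary graphs with node set $V$, agree at node $i$ in each of the following cases:
\begin{enumerate}
\item[(a)] They have the same joint tail, and $\eps_i$ is not tail-exceptional.
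\item[(b)] They have the same law, all noise densities of both models are continuous and positive on $(0,\infty)$, and $\eps_i$ is not exceptional on $(0,\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{Lem:radial} gives $K=\widetilde K$. Raising $x_i$ strictly raises $s_i$, and raises neither $s_j$ nor $\tau_j$ for $j\neq i$. Hence
\begin{equation}\label{eq:nocross}
\text{for $j\ne i$, neither $s_i-s_j$ nor $s_i-\tau_j$ is constant on a nonempty open subset of $K$.}
\end{equation}
Fix $x^0\in K$. For $j\in V$, put
\[
h_j=H_j(\cdot+s_j(x^0)),\quad h_{d+j}=-\widetilde H_j(\cdot+\tau_j(x^0)),\quad
\delta_j=s_j(x)-s_j(x^0),\quad\delta_{d+j}=\tau_j(x)-\tau_j(x^0).
\]
By Lemma~\ref{Lem:radial}, the sum $\sum_kh_k(u+\delta_k)$ is constant in $u>b$ for all $x$ near $x^0$. Here $b$ is large in case (a) and $b=-\infty$ in case (b). Apply Lemma~\ref{Lem:translates} with $h_i$ in the role of $h_1$. It shows that a neighborhood of $x^0$ is covered by the finitely many relatively closed sets $\{x:\delta_i=\delta_l\}$, $l\ne i$. By \eqref{eq:nocross}, those with $l\ne d+i$ are nowhere dense. So $\delta_i=\delta_{d+i}$ on a dense subset of the neighborhood, and by continuity on all of it. Thus $\tau_i-s_i$ is locally constant on the connected set $K$, and hence constant.
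\end{proof}

The next theorem shows that no exceptional law can be admitted.

\begin{theorem}\label{Thm:converse}
Let $P$ be a tail-exceptional law on $\R_+$. For all sufficiently large $d$, there are two HSCMs with feedback on $d$ nodes, both with i.i.d.\ noise of law $P$, that have the same joint tail and different active edges. If $P$ is exceptional on $(0,\infty)$, or if its support is bounded away from zero, the two models can be chosen to have the same law. For Pareto noise $d\ge5$ suffices, and for Fr\'echet noise $d\ge6$ suffices.
\end{theorem}
The construction is in the \textit{Supplementary Material}. Together, Theorems~\ref{Thm:main} and~\ref{Thm:converse} show that \emph{the joint tail identifies the active edges of every model with i.i.d.\ noise of law $P$ if and only if $P$ is not tail-exceptional}. Table~\ref{tab:cases} lists the cases.

\begin{table}[htpb]
\centering
\renewcommand{\arraystretch}{1.4}
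\caption{Whether every model with the given i.i.d.\ noise is identified at all nodes. In the starred entry, the competing model is also required to have continuous positive noise densities on $(0,\infty)$.}
\label{tab:cases}
\begin{tabular}{p{9.6cm}cc}
\hline
Noise law & By the joint tail & By the whole law\\
\hline
Not tail-exceptional (absolute Student, Burr, Lomax) & yes & yes\\
Tail-exceptional, with a continuous positive density on $(0,\infty)$, but not exceptional on $(0,\infty)$ & no & yes$^*$\\
Exceptional on $(0,\infty)$ (Fr\'echet, inverse gamma) & no & no\\
Tail-exceptional, with support bounded away from zero (Pareto) & no & no\\
\hline
\end{tabular}
\end{table}

\begin{remark}
In the models of Theorem~\ref{Thm:converse}, one root acts on its children only jointly with their other inputs, so some structural functions vanish away from the origin. Deleting this root leaves two models, one of them linear, whose structural functions vanish only at the origin, as \cite{routhbai2026} require. Their laws are related as in the theorem, and they still fail to agree at some node.
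\end{remark}

\section{Identifiability from finitely many terms of the tail}

Theorem~\ref{Thm:main}(a) uses the joint tail exactly. We now show that an asymptotic approximation suffices, and determine the number of terms needed up to an additive constant.

\begin{theorem}\label{Thm:order}
Let $P$ be a law on $\R_+$ with an expansion \eqref{eq:expansion} with $m$ terms.
\begin{enumerate}
\item[(a)] Suppose $m\ge d+2$. Let $\bX$ be an HSCM with feedback on $d$ nodes with i.i.d.\ noise of law $P$, and let $\tX$ be any HSCM with feedback on the same nodes. If the joint tails match to order $\rho_m$, then the models agree at every node.
\item[(b)] Suppose $m\le d-5$. Then there are two HSCMs with feedback on $d$ nodes, both with i.i.d.\ noise of law $P$, whose joint tails match to order $\rho_m$ and whose active edges differ.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (b) is proved with Theorem~\ref{Thm:converse} in the \textit{Supplementary Material}. For (a), we may take $m=d+2$. We use a classical consequence of Rolle's theorem: a nontrivial real combination of $n$ exponentials with distinct real exponents has at most $n-1$ real zeros, counted with multiplicity.

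By Lemma~\ref{Lem:radial}, $K=\widetilde K$. We may therefore regard $s$ as a function of $\tau$ on the open set $\tau(K)$. It is a homeomorphism onto $s(K)$, and $s(\tau+u\one)=s(\tau)+u\one$. Put $N_k(\tau)=\sum_ie^{-\rho_ks_i(\tau)}$.

$\bullet$ Each $N_k$ is smooth and has a diagonal Hessian.

By \eqref{eq:expansion} and \eqref{eq:radial}, for each fixed $\tau$ there is a number $r_1(\tau)$ with
\[
\sum_j\widetilde H_j(u+\tau_j)=r_1(\tau)-d\alpha u+\sum_{k=1}^ma_kN_k(\tau)e^{-\rho_ku}+o(e^{-\rho_mu}).
\]
Take the alternating sum over the four corners of a rectangle parallel to two coordinate axes. The left side and the term $d\alpha u$ cancel. Since the $\rho_k$ are positive and distinct and $a_k\ne0$, the alternating sum of each $N_k$ vanishes. On any open box in $\tau(K)$, we thus have $N_k(\tau)=\sum_j\phi_{kj}(\tau_j)$ with continuous $\phi_{kj}$. The identity $N_k(\tau+u\one)=e^{-\rho_ku}N_k(\tau)$ gives $\sum_j(\phi_{kj}'+\rho_k\phi_{kj})(\tau_j)=0$ in the sense of distributions. Differentiating in $\tau_j$ gives $\phi_{kj}''+\rho_k\phi_{kj}'=0$, so $\phi_{kj}$ is smooth.

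$\bullet$ The map $s$ is smooth where its coordinates are distinct.

Let $O$ be the open set of $\tau$ at which $s_1,\dots,s_d$ are distinct. At such points, the bound on zeros shows that $(e^{-\rho_ks_i})_{k,i\le d}$ is invertible. By the inverse function theorem and the continuity of $s$, the map $s$ is locally a smooth function of $(N_1,\dots,N_d)$. So it is smooth on $O$. Let $J$ be its Jacobian matrix. As $s$ is an open map, Sard's theorem shows that $O_1=\{\det J\ne0\}$ is dense in $O$.

$\bullet$ The Jacobian is the identity.

Fix a point of $O_1$ and an index $i$. Since $m=d+2$, there is a nonzero function $Q(u)=\sum_{k\le m}\lambda_ke^{-\rho_ku}$ satisfying the $d+1$ linear conditions
\[
Q'(s_1)=\dots=Q'(s_d)=0,\qquad Q''(s_i)=0
\]
at this point. The function $Q'$ has at most $d+1$ zeros, so $Q''(s_l)\neq0$ for $l\ne i$. At the chosen point, the Hessian of $\sum_k\lambda_kN_k=\sum_lQ(s_l)$ equals
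\[
J^\top\operatorname{diag}\bigl(Q''(s_1),\dots,Q''(s_d)\bigr)J.
\]
This matrix is diagonal, and its kernel is the line spanned by $J^{-1}\be_i$. That line must therefore be a coordinate axis. As $i$ was arbitrary, $J$ has exactly one nonzero entry in each row and column. Since $J\one=\one$, it is a permutation matrix, and so it is locally constant on $O_1$. Now \eqref{eq:nocross} forces $J=I$ on $O_1$, and hence on $O$.

Viewed as a function on $s(K)$, the difference $\tau-s$ is thus continuous, and locally constant off the hyperplanes $\{s_i=s_l\}$. These cut any ball into finitely many convex pieces. So $\tau-s$ takes finitely many values on each ball in $s(K)$, and is constant there. Since $K$ is connected, $\tau-s$ is constant.
\end{proof}

\begin{remark}
For the laws in \eqref{eq:burr}, every model is identified by an expansion of finite order, but no fixed order works for all $d$. The information used comes from events on which all noise variables are large together. The single big jump approximation discards these events.
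\end{remark}

\section{Two-sided extremes}

Monotonicity in the parents was used to match residuals with nodes. Without it, Lemma~\ref{Lem:translates} still recovers the residuals up to a permutation.

\begin{theorem}\label{Thm:DS}
Let $\beps$ and $\tilde\beps$ be random vectors in $\R^d$, each with independent coordinates whose densities are continuous and positive on $\R\setminus\{0\}$. Suppose that none of the variables $\pm\eps_i$ is exceptional on $(0,\infty)$. If $T$ is a homogeneous homeomorphism of $\R^d$ and $T(\beps)$ has the law of $\tilde\beps$, then
\[
T_{\pi(i)}(z)=\psi_i(z_i),\qquad z\in\R^d,\quad i=1,\dots,d,
\]
for a permutation $\pi$ and homogeneous homeomorphisms $\psi_i$ of $\R$.

The condition on $\pm\eps_i$ holds whenever $\eps_i$ has a continuous positive density on all of $\R$ and both of its tails are regularly varying, with any positive indices.
\end{theorem}
The proof is in the \textit{Supplementary Material}. For i.i.d.\ coordinates the condition is also necessary in large dimensions: if it fails, the map $T$ built for Theorem~\ref{Thm:converse}, reflected if needed, preserves the law of $\beps$ and is not of the stated form.

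By a \emph{two-sided HT-HSCM with feedback} we mean a real-valued system \eqref{eq:model} with the following properties:
\begin{enumerate}
\item The noise variables are independent, with continuous positive densities on $\R$ and both tails regularly varying.
\item Each $f_i$ is continuous, homogeneous and strictly increasing in the noise.
\item The system has exactly one solution for each value of the noise.
\item The product of the gains $L_{ji}=\max_\pm|f_i(\pm\be_j,0)|$ around each directed cycle is below one.
\end{enumerate}
The last two properties are automatic on an acyclic graph.

\begin{corollary}\label{Cor:two}
If two such models have the same law, then there are homogeneous homeomorphisms $\psi_i$ of $\R$ such that $\tilde f_i(x,\psi_i(z))=f_i(x,z)$ for all $(x,z)$, and $\tilde\eps_i$ has the law of $\psi_i(\eps_i)$. In particular, the law determines the variables on which each $f_i$ depends, and the distribution under every intervention that fixes some variables and leaves the system uniquely solvable.
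\end{corollary}

\begin{proof}
Since $f_i(0,-1)<0<f_i(0,1)$, homogeneity and continuity show that $f_i(x,\cdot)$ maps onto $\R$. The residual map $g$ is thus defined and continuous on $\R^d$. It is bijective by unique solvability, and so a homeomorphism by invariance of domain. Theorem~\ref{Thm:DS}, applied to $\tilde g\circ g^{-1}$, gives $\tilde g_{\pi(i)}=\psi_i\circ g_i$.

Suppose $j=\pi(i)\ne i$, and let $x=\be_j+f_i(\be_j,0)\be_i$. Then $g_i(x)=0$, so $\tilde g_j(x)=0$, which means
\[
1=\tilde f_j\bigl(f_i(\be_j,0)\be_i,0\bigr)\le\widetilde L_{ij}L_{ji}.
\]
Multiplying around a nontrivial cycle of $\pi$ gives a directed cycle in each model, and the product of their two gains is at least one. This is impossible, so $\pi$ is the identity.
\end{proof}

\section{Conclusion}

In the models of Definition~\ref{Def:model}, feedback can make causal tail coefficients uninformative while the joint tail still identifies the active edges and the equations. For i.i.d.\ noise, this happens in every model exactly when the noise is not tail-exceptional. For noise with a power expansion, the number of terms needed is $d+O(1)$. The Pareto and Fr\'echet laws often stand in for general heavy tails, but for this question they behave differently from the Student and Burr laws.

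All results are at the population level and assume independent noise. Estimation remains open. It may be costly if only extremes are used, since the relevant events are rare, and Theorem~\ref{Thm:main}(b) suggests using observations at all scales. It also remains to find the exact number of terms between $d-4$ and $d+2$, and the smallest dimension in which a given exceptional law fails.

\newpage

\section*{Supplementary Material}

We first prove Lemmas~\ref{Lem:geometry}, \ref{Lem:radial} and~\ref{Lem:translates}. We then construct the counterexamples, and finally prove Theorem~\ref{Thm:DS}.

\begin{proof}[Proof of Lemma~\ref{Lem:geometry}]
(a) Fix a noise value $z\in\R_+^d$. Call $x$ a strict supersolution if $x_i>f_i(x,z_i)$ for all $i$. Such an $x$ lies in $K$ and has $g(x)>z$. It also dominates every solution $y$. Indeed, if $\lambda=\max_jy_j/x_j\ge1$ were attained at $i$, then
\[
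y_i=f_i(y,z_i)\le f_i(\lambda x,\lambda z_i)<\lambda x_i=y_i.
\]
Take $v\in K$ and $n_0$ with $v_i>(1+1/n_0)f_i(v,0)$ for all $i$. By continuity and homogeneity, for large $t$ and all $n\ge n_0$, the monotone map
\[
x\mapsto\bigl((1+1/n)f_i(x,z_i+1/n)\bigr)_{i\in V}
\]
sends the box $[0,tv]$ into itself. Its iterates from $tv$ decrease to a fixed point $x^n$, which is a strict supersolution. The points $x^n$ decrease with $n$, and their limit is a solution. It is therefore the largest one, and it equals the coordinatewise infimum of all strict supersolutions. This infimum is upper semicontinuous in $z$, hence measurable. Finally, every solution lies in $K^+$, and $(x^n_{-i},z_i)\in\Omega_i$ for all $n$.

(b) The set $K\subset(0,\infty)^d$ is an open cone, and by monotonicity it is closed under minima. For $x,y\in K$, the path $t\mapsto x\wedge ty$ joins a small multiple of $y$ to $x$ within $K$. At an interior point of $K^+$, we can lower $x_i$ without leaving $K^+$ or changing $f_i(x,0)$. So that point lies in $K$.

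(c) Homogeneity of $g$ is immediate. Continuity follows from the bound $g_i(x)\le x_i$ and the uniqueness of $g_i(x)$. Let $x\in K$ and $z=g(x)$, and let $y$ be any solution with noise $z$, so that $y\ge z>0$. If $\lambda=\max_jy_j/x_j>1$ is attained at $i$, then $y_i\le\lambda f_i(x,z_i/\lambda)<\lambda x_i$, a contradiction. If $\lambda=\min_jy_j/x_j<1$ is attained at $i$, then $y_i\ge\lambda f_i(x,z_i/\lambda)>\lambda x_i$, again a contradiction. Hence $y=x$. This proves the identity of events and the injectivity of $g$. Invariance of domain gives the rest.

(d) Lowering $y_i$ preserves the inequalities that define $K$ at the other nodes. So $\{y_i:y\in K,\ y_{-i}=x_{-i}\}$ is an open interval with left endpoint $f_i(x,0)$. On this interval, $g_i(y)\ge z$ is equivalent to $y_i\ge f_i(x,z)$. By the definition of $\Omega_i$, this holds at some point of the interval, and the formula follows.
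\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem:radial}]
Let $\nu(B)$ be the Lebesgue measure of $s(B)$. By Lemma~\ref{Lem:geometry}(c), $\nu$ is a Borel measure on $K$ that is finite on compact sets and positive on nonempty open sets. For a closed ball $C\subset K$, all Borel $B\subset C$ and all $u$ above a bound depending on $C$, the same lemma gives
\begin{equation}\label{eq:integral}
\PP(\bX\in e^uB)=\int_Be^{S(u,x)}\,\nu(dx).
\end{equation}
This holds for all real $u$ if the noise densities are continuous and positive on $(0,\infty)$. The second model satisfies the analogous formula with $\widetilde S$ and $\tilde\nu$.

By \eqref{eq:integral} and the matching of the tails, $\PP(\tX\in e^uC)>0$ for large $u$. So every ball in $K$ meets the closed cone $\widetilde K^+$, and $K\subset\widetilde K^+$. Lemma~\ref{Lem:geometry}(b) gives $K\subset\widetilde K$. The reverse inclusion follows in the same way.

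Now fix $C$. There are $b$ and a function $\eta_1(u)=o(e^{-\rho u})$ such that, for $u>b$, both integral formulas hold and
\[
\left|\frac{\PP(\tX\in e^uB)}{\PP(\bX\in e^uB)}-1\right|\le\eta_1(u)\le\frac12\qquad\text{for all balls }B\subset C.
\]
Let balls $B_n$ shrink to an interior point $x$ of $C$. By continuity, $\PP(\bX\in e^uB_n)/\nu(B_n)\to e^{S(u,x)}$, and likewise for the second model. Using one value of $u$, we see that $\tilde\nu(B_n)/\nu(B_n)$ is bounded above and away from zero. Along a subsequence it converges to a limit $e^{-r(x)}$, which does not involve $u$. Hence
\[
|\widetilde S(u,x)-S(u,x)-r(x)|\le2\eta_1(u),\qquad u>b.
\]
This gives \eqref{eq:radial}. In the two remaining cases we can take $\eta_1=0$, with $b=-\infty$ in the last one.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem:translates}]
If $b=-\infty$, let $\mathcal M$ be the space of distributions on $\R$. Otherwise, let it be the space of germs of distributions at $+\infty$. In both cases $\mathcal M$ is a module over $\R[D]$, and no nonzero polynomial annihilates $h_1$.

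Extend $\phi_1=h_1$ to a maximal subfamily $\phi_1,\dots,\phi_r$ of $h_1,\dots,h_N$ that is linearly independent over $\R[D]$. By maximality, some nonzero polynomial in $D$ sends each $h_k$ into the submodule generated by the $\phi_a$. Let $q(D)$ be $D$ times the product of these $N$ polynomials. Then there are polynomials $q_{ka}$ such that
\begin{equation}\label{eq:module}
q(D)h_k=\sum_{a=1}^rq_{ka}(D)\phi_a\quad\text{on }(c,\infty),\qquad q_{11}=q\ne0,
\end{equation}
for some $c\ge b$, with $c=-\infty$ if $b=-\infty$. Let $M$ exceed the degrees of all $q_{ka}$, and put $L=NM$.

The $rL$ distributions $D^j\phi_a$, with $0\le j<L$ and $1\le a\le r$, are linearly independent over $\R$ on $(c+1,\infty)$. So there are test functions $\chi_1,\dots,\chi_{rL}$, supported in that interval, whose matrix of pairings with these distributions is invertible. The functions
\[
G_{an}(\xi)=\int\phi_a(u+\xi)\chi_n(u)\,du,\qquad|\xi|<1,
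\]
are smooth, and $G_{an}^{(j)}(0)=\langle D^j\phi_a,\chi_n\rangle$. A divided difference $G[\xi_0,\dots,\xi_j]$, with repeated nodes allowed, equals $G^{(j)}(\xi)/j!$ at some point $\xi$ of the convex hull of the nodes. Hence there is $\delta_0\in(0,1)$ such that
\begin{equation}\label{eq:invertible}
\bigl(G_{an}[\xi_0,\dots,\xi_j]\bigr)_{(a,j),\,n}\quad\text{is invertible whenever }|\xi_0|,\dots,|\xi_{L-1}|<\delta_0.
\end{equation}

Now let $\delta_1,\dots,\delta_N$ be as in the statement. For smooth $G$, define
\[
\Lambda_a(G)=\sum_{k=1}^N\bigl(q_{ka}(D)G\bigr)(\delta_k).
\]
The operator $q(D)$ annihilates constants. Apply it to $\sum_kh_k(\cdot+\delta_k)$, substitute \eqref{eq:module}, and pair with $\chi_n$. This gives $\sum_a\Lambda_a(G_{an})=0$ for every $n$.

Let $\xi_0,\dots,\xi_{L-1}$ list each of $\delta_1,\dots,\delta_N$ exactly $M$ times. The value $\Lambda_a(G)$ does not change if $G$ is replaced by its Hermite interpolation polynomial at these nodes. Newton's form of that polynomial gives
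\[
\Lambda_a(G)=\sum_{j=0}^{L-1}\gamma_{aj}\,G[\xi_0,\dots,\xi_j],
\]
with coefficients $\gamma_{aj}$ that do not depend on $G$. By \eqref{eq:invertible}, all $\gamma_{aj}$ vanish, and so $\Lambda_1=0$. If $\delta_1$ differed from every other $\delta_l$, we could choose $G$ vanishing near those points with $(q(D)G)(\delta_1)\ne0$. This would give $\Lambda_1(G)\ne0$.
\end{proof}

The counterexamples rest on the following vector field.

\begin{lemma}\label{Lem:field}
Let $h$ be a nonconstant exponential polynomial, let $r$ be the dimension of the span of $h',h'',\dots$, and let $n=r+3$ and $M\ge0$. There are a compact set $Q\subset(M,\infty)^{n-1}$ and a smooth vector field $v$ on $\R^n$ such that:
\begin{enumerate}
\item[(a)] $v(s+u\one)=v(s)$ for all $u$, and $v$ vanishes outside $Z=\{s:(s_i-s_n)_{i<n}\in Q\}$;
\item[(b)] $v_n=0$, and $v_1$ is not identically zero;
\item[(c)] $\operatorname{div}v=0$ and $\sum_iv_i(s)h'(s_i)=0$.
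\end{enumerate}
\end{lemma}

\begin{proof}
Choose functions $\phi_1,\dots,\phi_r$ whose derivatives form a basis of the span. The span is invariant under $D$, so $\phi''=B\phi'$ for a constant matrix $B$, and $\phi'(\cdot+u)=e^{uB}\phi'$. Put $\kappa=\operatorname{tr}B$. Write $s=(y,s_n)$ with $y\in\R^{r+2}$, and let $N_k(y)=\sum_i\phi_k(y_i)$.

By analyticity, the $\phi_k'$ are linearly independent on $(M,\infty)$. So there is $y^0\in(M,\infty)^{r+2}$ at which the gradients $\nabla N_k$ are independent. Take a smooth function $\chi$ with compact support $Q\subset(M,\infty)^{r+2}$ such that $\nabla\chi(y^0)$ lies outside their span. Define $v_n=0$ and
\[
\sum_{i<n}v_i(s)w_i=e^{-\kappa s_n}\det\bigl(\nabla N_1(y),\dots,\nabla N_r(y),\nabla\chi(y-s_n\one),w\bigr),\qquad w\in\R^{r+2}.
\]
Replacing $s$ by $s+u\one$ multiplies the determinant by $\det e^{uB}=e^{\kappa u}$. This proves (a). We have $v(y^0,0)\ne0$, so (b) holds after relabeling the first $n-1$ coordinates. For fixed $s_n$, the field corresponds to a constant multiple of the closed form $dN_1\wedge\dots\wedge dN_r\wedge d\chi(\cdot-s_n\one)$, so it is divergence-free. It is orthogonal to each $\nabla N_k$, and $h'$ is a combination of the $\phi_k'$. This proves (c).
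\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:converse} and Theorem~\ref{Thm:order}(b)]
Let $H$ be the profile of $P$. For Theorem~\ref{Thm:converse}, let $h$ be the exponential polynomial that equals $H$ near infinity; it is nonconstant because $e^H$ is integrable. For Theorem~\ref{Thm:order}(b), let $h$ be the right side of \eqref{eq:expansion} without the remainder. In the notation of Lemma~\ref{Lem:field}, we have $r=1$ for the Pareto law, $r=2$ for the Fr\'echet law, and $r=m+1$ for \eqref{eq:expansion}. It suffices to construct models on $d=n+1=r+4$ nodes, since isolated nodes can be added.

$\bullet$ Two maps close to the identity.

The field $v$ and its derivatives are bounded. Let $\sigma$ be its flow at a small time $\theta>0$. Then $\sigma=\mathrm{id}+\theta v+O(\theta^2)$ in the uniform $C^1$ norm. The map $\sigma$ commutes with translation along $\one$ and is the identity outside $Z$. It maps each slice $\{s_n=\text{const}\}$ onto itself, and preserves both Lebesgue measure and $\sum_{i<n}h(s_i)$ there.

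Since $v_1$ has compact support along lines parallel to $\be_1$, the set $\{\partial_1v_1<0\}\subset Z$ is nonempty. Take a nonzero smooth $\zeta\ge0$ supported in this set, which is a compactly supported function of $(s_i-s_n)_{i<n}$. For $t\ge0$, put
\[
\omega_t(s)=s-\theta\,\zeta(s)\,\frac{t}{t+e^{s_n}}\,(\one-\be_1).
\]
Uniformly in $t$, we have $\omega_t=\mathrm{id}+O(\theta)$ in $C^1$, so $\omega_t$ is a diffeomorphism for small $\theta$. Also $\omega_{e^ut}(s+u\one)=\omega_t(s)+u\one$.

Let $T=\exp\circ\,\sigma\circ\log$ and $W_t=\exp\circ\,\omega_t\circ\log$ on $(0,\infty)^n$, and extend both to $\R^n$ by the identity. They are the identity outside the cone $\mathcal C=\exp Z$, on which all ratios of coordinates are bounded. They are therefore homeomorphisms that preserve $\mathcal C$ and are smooth away from the origin, with Jacobians $I+O(\theta)$ uniformly. The map $T$ is homogeneous, and $W_t(z)$ is jointly continuous and homogeneous in $(z,t)$.

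$\bullet$ The two models.

Let $A$ be the $n\times n$ matrix with diagonal entries $1$ and off-diagonal entries $-1/n$. It is invertible and $A\one>0$. For $x=(w,t)\in\R^n\times\R_+$, put
\[
G(x)=W_t(Aw),\qquad\widetilde G(x)=T(G(x)).
\]
The Jacobians in $w$ are $A+O(\theta)$. For small $\theta$, both $G_i$ and $\widetilde G_i$ thus increase in $w_i$ with slope at least $1/2$, and decrease strictly in $w_j$ for $j\ne i$.

The function $G_1$ does not depend on $t$, and the other $G_i$ are nonincreasing in $t$. The map $\widetilde G$ can depend on $t$ only where $Aw=e^s$ with $\zeta(s)>0$. There, since the Jacobian of $\sigma$ fixes $\one$,
\[
\partial_t\log\widetilde G_i=-\theta\,\zeta(s)\,\frac{e^{s_n}}{(t+e^{s_n})^2}\,\bigl(1-\partial_1\sigma_i(\omega_t(s))\bigr).
\]
For $i\ne1$, the last factor is $1+O(\theta)$. For $i=1$, it is $-\theta\,\partial_1v_1(s)+O(\theta^2)$. For small $\theta$, both are positive on the support of $\zeta$. So every $\widetilde G_i$ is nonincreasing in $t$, and $\widetilde G_1$ is strictly decreasing in $t$ where $\zeta(s)>0$.

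For $i\le n$, define $f_i(x_{-i},z)$ as the solution $w_i$ of $G_i(x)=z$, and define $\tilde f_i$ from $\widetilde G_i$ in the same way. Let $f_d=\tilde f_d=z$. These functions are continuous, homogeneous, nondecreasing, and strictly increasing in $z$. If $w$ is a multiple of $\be_i$, then $Aw\notin\mathcal C$ and $G_i=\widetilde G_i=w_i$. Hence $f_i(0,z)=\tilde f_i(0,z)=z$, which gives the normalization and nonnegativity. Both models have the nonempty cone $K=\{x\in\R_+^d:Aw>0,\ t>0\}$. They therefore satisfy Definition~\ref{Def:model}.

The edge $d\to1$ is absent from the first model. It is active in the second. Indeed, take $x\in K$ with $\zeta(\log Aw)>0$, which exists because $A^{-1}$ has nonnegative entries. Then $(x_{-1},\widetilde G_1(x))$ is an interior point of $\widetilde\Omega_1$, and near it $\tilde f_1$ is strictly increasing in $t$.

$\bullet$ Comparison of the laws.

Let $\Psi$ be the inverse of the homeomorphism $x\mapsto(G(x),t)$ of $\R^n\times\R_+$. With $\boldsymbol\xi=(\eps_1,\dots,\eps_n)$, the two solutions are
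\[
\bX=\Psi(\boldsymbol\xi,\eps_d),\qquad\tX=\Psi(T^{-1}\boldsymbol\xi,\eps_d).
\]
Their laws coincide on $\{x:G(x)\notin\mathcal C\}$. Now let $x\in(R,\infty)^d$ with $G(x)=e^s\in\mathcal C$. Since $\|G(x)\|$ is comparable to $\|w\|$, uniformly in $t$, all coordinates of $s$ and of $\sigma(s)$ are at least $\log R-O(1)$. For large $R$, the invariance properties of $\sigma$ show that the density of the law of $\tX$ with respect to that of $\bX$ at such a point is
\begin{equation}\label{eq:ratio}
\exp\Bigl\{\sum_{i=1}^n(H-h)(\sigma_i(s))-\sum_{i=1}^n(H-h)(s_i)\Bigr\}.
\end{equation}
If $P$ is tail-exceptional, this equals one for large $R$. Under \eqref{eq:expansion}, it is $1+o(R^{-\rho_m})$ uniformly. This proves Theorem~\ref{Thm:order}(b) and the first claim of Theorem~\ref{Thm:converse}.

If $P$ is exceptional on $(0,\infty)$, then \eqref{eq:ratio} is valid and equals one wherever $G(x)\in\mathcal C$, so the laws coincide. Finally, suppose that $P$ is supported in $[a,\infty)$ with $a>0$, and is exceptional on $(a',\infty)$ with $a'\ge a$. Choose $M=\log(a'/a)$ in Lemma~\ref{Lem:field}. Given $\eps_n\ge a$, the map $T$ moves only points whose first $n-1$ coordinates exceed $a'$. By the invariance on slices, it preserves the conditional law of these coordinates. So $T^{-1}\boldsymbol\xi$ has the law of $\boldsymbol\xi$, and again the two laws coincide.
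\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:DS}]
The set of $z$ at which no coordinate of $z$ or of $T(z)$ vanishes is a dense open cone. Let $U$ be one of its components. All these coordinates have constant signs on $U$. Put $s_i=\log|z_i|$ and $\tau_i=\log|T_i(z)|$, and let $H_i$ and $\widetilde H_i$ be the profiles of the correspondingly signed noise variables. For $B\subset U$ we have $\PP(\beps\in e^uB)=\PP(\tilde\beps\in e^uT(B))$, and both sides have the form \eqref{eq:integral} for all real $u$. The last paragraph of the proof of Lemma~\ref{Lem:radial} shows that $\widetilde S(u,z)-S(u,z)$ does not depend on $u$.

Fix $z^0\in U$ and define $\delta_1,\dots,\delta_{2d}$ as in the proof of Theorem~\ref{Thm:main}. Use $\delta=(\delta_1,\dots,\delta_d)$, in a small ball about the origin, as coordinates. The hyperplanes $\{\delta_i=\delta_l\}$ cut this ball into convex chambers. Apply Lemma~\ref{Lem:translates} to each of $h_1,\dots,h_d$. In a chamber the coordinates of $\delta$ are distinct, so $(\delta_{d+1},\dots,\delta_{2d})$ is a permutation of $\delta$. By continuity, the permutation is constant on the chamber.

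If two chambers share a wall, their permutation matrices agree on it. So they are equal, or they differ by the reflection in that wall. In the second case, $T$ would identify mirror-image points, contrary to injectivity. Hence one permutation serves the whole ball. It follows that $T$ is locally given by a monomial matrix, that is, one with exactly one nonzero entry in each row and column. Since $U$ is connected, it is given by a single such matrix on $U$.

By continuity, no coordinate of $T$ vanishes at a limit point of $U$ inside the open orthant containing $U$. So $U$ is that whole orthant. By density, $T$ is given by a monomial matrix on every orthant. For two orthants that differ only in the sign of $z_i$, the matrices agree on the common facet, so they differ at most in column $i$. They therefore have the same permutation. Thus the permutation is the same on all orthants, and column $i$ depends only on the sign of $z_i$. This is the stated form of $T$.

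For the last assertion, let $\eps$ have a continuous positive density $p$ on $\R$ and a regularly varying upper tail with index $\alpha>0$. Suppose that $F(u)=\log p(e^u)-\log p(0)$ is an exponential polynomial. It is nonzero, because $p$ is integrable. As $u\to+\infty$, and as $u\to-\infty$, we have an expansion
\[
F(u)=|u|^ke^{\beta u}\bigl(Y(u)+o(1)\bigr).
\]
Here $\beta$ is the largest, respectively the smallest, real part of an exponent of $F$, $k\ge0$, and $Y$ is a nonzero real trigonometric sum. By almost periodicity, $|Y|$ is bounded away from zero on intervals of a fixed length $l>0$ lying arbitrarily far out in either direction.

Since $F(u)\to0$ as $u\to-\infty$, all exponents have positive real part. So $\beta>0$ in the expansion at $+\infty$. There are then $u_n\to\infty$ along which
\[
\bigl|\log\PP(e^{u_n}<\eps\le e^{u_n+l})\bigr|
\]
grows at least exponentially in $u_n$. By regular variation, however, this probability is asymptotic to $(1-e^{-\alpha l})\PP(\eps>e^{u_n})$, whose logarithm is $O(u_n)$. This contradiction shows that $\eps$ is not exceptional on $(0,\infty)$. The same argument applies to $-\eps$ when the lower tail is regularly varying.
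\end{proof}

\end{document}
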